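# Learning the Stackelberg Action: A Short Proof for Opaque Algorithms

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Waizmann (2024): a $Q$-learning algorithm whose inputs are hidden from strategic consumers learns the Stackelberg action and earns approximately the Stackelberg payoff. The proof treats $Q$-values, action frequencies and average profits as three instances of a running average, and controls all three with one identity. It invokes no convergence theorem for $Q$-learning or stochastic approximation. It needs weaker assumptions than the original and gives an explicit signal precision. We also show that average profits converge for almost every signalling structure. In the remaining cases they can oscillate, while still obeying the theorem's bounds.

# 1. Introduction

A firm that hands its decisions to a learning algorithm learns from data that its customers help to generate. When customers adapt to what they expect the algorithm to do, the profitability of each action drifts over time. The classical guarantees for $Q$-learning do not cover this situation.

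Waizmann (2024, Theorem 3) shows that learning succeeds nonetheless if the algorithm is *opaque*, meaning that consumers see neither its past data nor its current state. If the state space is rich and consumers receive a precise signal of the firm's action, the algorithm settles in every state on the action to which an informed firm would commit.

The original proof rests on four lemmas and on a stochastic approximation result of Tsitsiklis (1994). We prove the theorem from one lemma, whose own proof takes a few lines. The lemma says that a running average ends up between the lower and upper limits of the conditional means of its inputs. To prove it, add to the average all the weighted noise that is still to come. This correction vanishes in the limit, and it cancels the current noise in the recursion.

The lemma has three consequences. First, applied to $Q$-values, it gives one criterion for an action to be learned, which covers both phases of learning. Second, applied to empirical averages, it gives the statements about frequencies and profits, so no separate law of large numbers is needed. Third, it identifies the limit of average profits whenever consumers are not indifferent in the limit.

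The economic mechanism is Waizmann's, and the correction is a known device in stochastic approximation. Our contribution is to reduce the whole proof to this device.

Section 2 sets out the model. Section 3 states the theorem and compares the two proofs. Section 4 reviews earlier work, and Section 5 concludes. The Appendix contains the proofs.

# 2. Model and algorithm

## 2.1. Model

The model is the opaque case of Waizmann (2024), in lighter notation.

**Environment** In each period $t=0,1,\dots$, an algorithm with finite action set $A$ meets a new consumer with finite action set $B$. Shocks $\omega_t$ are iid, with a full-support law $q$ on a countable set $\Omega$. The algorithm earns $u(a,b,\omega)$ and the consumer earns $w(a,b)$.[^1]

**Information and timing** The algorithm observes the *state* $s_t$, which is the cell containing $\omega_t$ in a finite partition $S$ of $\Omega$. It then chooses $a_t$. A signal $\phi_t$ in a finite set $\Phi$ is drawn from $p(\cdot|a_t)$. The consumer sees $\phi_t$ and chooses $b_t$, and the algorithm receives $u_t=u(a_t,b_t,\omega_t)$. The shocks and all randomizing devices are mutually independent. Write
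$$v(s,a,b)=\mathbb E[u(a,b,\omega)\mid \omega\in s],\qquad M=\max_{s,a,b}|v(s,a,b)|.$$

**Opaque algorithm** A consumer knows the primitives and the date, and observes only her signal. Her strategy is therefore a map $\sigma_t:\Phi\to\Delta(B)$. Let $\mu_t(a)=\mathbb P[a_t=a]$, which does not depend on her own strategy. The profile $(\sigma_t)$ is an *equilibrium* if each $\sigma_t(\cdot|\phi)$ is supported on the maximizers of
$$b\mapsto\sum_{a}\mu_t(a)\,p(\phi|a)\,w(a,b).\tag{1}$$

**Additional assumptions** The following are maintained.

**Assumption 1** (Second moments)**.** *$\mathbb E[u(a,b,\omega)^2]<\infty$ for all $a,b$.*

**Assumption 2** (Genericity)**.** *For each $a$, the function $w(a,\cdot)$ is injective. For each $s$, the function $v(s,\cdot,\cdot)$ is injective.*

**Assumption 3** (Richness)**.** *Every strict ranking of $A\times B$ is represented by $u(\cdot,\cdot,\omega)$ for some $\omega$.*

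**Example 1.** A firm picks one of two product designs, $A=\{-1,1\}$. The consumer bets on a design or abstains, $B=\{-1,0,1\}$, and earns $w(a,b)=ab$. The shock is a uniformly drawn bijection $\omega:A\times B\to\{1,\dots,6\}$. The firm observes it and earns $\omega(a,b)$. The signal equals $a$ with probability $1-\gamma$, and equals $-a$ or $0$ with probability $\gamma/2$ each. Assumptions 1–3 hold. ■

## 2.2. Q-learning

The algorithm starts from an arbitrary table $Q_0:S\times A\to\mathbb R$. In period $t$ it experiments with probability $\varepsilon_t$, drawing its action uniformly from $A$. Otherwise it maximizes $Q_t(s_t,\cdot)$, breaking ties uniformly. Let $\pi_t(a|s)$ be the probability that this rule, given $Q_t$, assigns to action $a$ in state $s$.

Only the visited entry is updated. If $(s_t,a_t)$ has been visited $n$ times before, then
$$Q_{t+1}(s_t,a_t)=(1-\alpha_n)Q_t(s_t,a_t)+\alpha_nu_t.$$

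**Assumption (Step-Size).** *$\alpha_n\ge0$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.*

**Assumption (Experimentation).** *$\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$.*

Waizmann also assumes sub-Gaussian payoffs, monotone experimentation rates, and $\alpha_{n+1}\ge\alpha_n(1-\alpha_{n+1})$. We use none of these.

# 3. Results

We first state the theorem, then compare its two proofs. The last subsection explains the form of the payoff statement.

## 3.1. Opaque algorithm

**Example 1** (continued)**.** In some states, all three payoffs of design $1$ exceed all three payoffs of design $-1$. There the algorithm learns design $1$ whatever consumers do. In other states it learns design $-1$ for the same reason. Both designs therefore keep appearing, and for small $\gamma$ consumers follow the signals $\pm1$. Design $a$ then earns about $\omega(a,a)$ in every state, and the algorithm learns the design for which this number is larger. ■

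Let $\mathrm{BR}(a)$ be the maximizer of $w(a,\cdot)$, and put $V(s,a)=v(s,a,\mathrm{BR}(a))$. The *Stackelberg action* $a^*(s)$ is the maximizer of $V(s,\cdot)$, and the *Stackelberg payoff* is $u^{\mathrm{Stack}}(s)=V(s,a^*(s))$. Both maximizers are unique by Assumption 2.

**Definition 1** (Rich partition)**.** *$S$ is rich if for every $\omega$ there is a state $s$ such that $v(s,\cdot,\cdot)$ and $u(\cdot,\cdot,\omega)$ rank $A\times B$ in the same way.*

Apply Assumption 3 to a ranking that puts all pairs $(a,b)$, $b\in B$, on top. If $S$ is rich, this gives for each action $a$ a state $s_a$ with
$$\min_b v(s_a,a,b)>\max_b v(s_a,a',b)\qquad\text{for all }a'\ne a.\tag{2}$$

**Definition 2** ($\gamma$-perfect signalling)**.** *For $\gamma\in(0,1)$, the structure $(\Phi,p)$ is $\gamma$-perfect if it has full support and there are distinct signals $(\phi_a)_{a\in A}$ with $p(\phi_a|a)\ge1-\gamma$.*[^2]

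Let $N_T(s)$ count the periods $t<T$ with $s_t=s$. The frequency of the Stackelberg action and the average profit in state $s$ are
$$F_T(s)=\frac1{N_T(s)}\sum_{t<T:\,s_t=s}\mathbf 1\{a_t=a^*(s)\},\qquad \Pi_T(s)=\frac1{N_T(s)}\sum_{t<T:\,s_t=s}u_t.$$
Both are set to $0$ while $N_T(s)=0$.

Finally, let $\mu^*(a)=\sum_{s:\,a^*(s)=a}q(s)$. We say there are *no limiting ties* if (1), with $\mu^*$ in place of $\mu_t$, has a unique maximizer $b_\phi$ for every signal $\phi$.

**Theorem 1** (Opaque algorithm; Waizmann 2024, Theorem 3 and Remark 1)**.** *Suppose $S$ is rich or, more generally, that every action $a$ has a state $s_a$ satisfying (2). There is $\bar\gamma>0$ with the following property. For every $\gamma$-perfect structure with $\gamma\le\bar\gamma$, all parameters $\langle Q_0,(\alpha_n),(\varepsilon_t)\rangle$, every equilibrium and every state $s$, almost surely:*

1. *$F_T(s)\to1$.*
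2. *Average profits satisfy*
$$(1-\gamma)u^{\mathrm{Stack}}(s)-\gamma M\le\liminf_T\Pi_T(s)\le\limsup_T\Pi_T(s)\le(1-\gamma)u^{\mathrm{Stack}}(s)+\gamma M.$$
3. *If there are no limiting ties, then $\Pi_T(s)\to\sum_\phi p(\phi|a^*(s))\,v(s,a^*(s),b_\phi)$.*

*Proof in Appendix A.1.*

**Remark 1.** The threshold is explicit. Choose $d>0$ and $g>0$ such that
$$w(a,\mathrm{BR}(a))\ge w(a,b)+d\ \text{ for } b\ne\mathrm{BR}(a),\qquad V(s,a^*(s))\ge V(s,a)+g\ \text{ for } a\ne a^*(s).$$
Put $L=\max|w|$ and $\underline q=\min_aq(s_a)$. The proof needs only
$$(1-\gamma)\,\underline q\,d>2\gamma L\qquad\text{and}\qquad(1-\gamma)\,g>2\gamma M.\tag{3}$$
So any positive $\bar\gamma<\min\{\underline qd/(\underline qd+2L),\ g/(g+2M)\}$ works. ■

## 3.2. Comparison with the original proof

Our proof has three steps. The first shows that an action is learned if the lower limit of its expected payoff exceeds the upper limit for every rival action. The second applies this criterion to the states $s_a$, deduces that consumers follow their signals, and applies the criterion again to all states. The third passes to empirical averages. The table shows what these steps replace.

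| Task | Waizmann (2024) | This paper |
|---|---|---|
| Remove the noise | Lemma 5: a centered process, Tsitsiklis's convergence lemma, and an expansion in updating weights | Identity (8) |
| Learning in the states $s_a$ | Lemma 1: random entry times and their quantiles | Criterion (5) |
| Consumers follow signals | Lemma 3: posteriors and a belief threshold | Inequality (6) |
| Learning in all states | Lemma 2: a second centered process and nearly stationary strategies | Criterion (5) again |
| Frequencies and profits | Left to the reader | Identity (8) again |

Our lemma allows step sizes that are random and often zero. It therefore applies directly in calendar time, both to an entry of the $Q$-table and to an average over the visits to a state.

The proof uses three outside facts, all in Williams (1991):

- the bounded convergence theorem;
- the second Borel–Cantelli lemma: if independent events have probabilities summing to infinity, then almost surely infinitely many occur;
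- $L^2$ martingale convergence: if $(D_t)$ are martingale differences with $\sum_t\mathbb E[D_t^2]<\infty$, then $\sum_tD_t$ converges almost surely.

## 3.3. The limit of average profits

The original statement places $\lim_T\Pi_T(s)$ in the open version of the interval in part 2, with $M$ an unspecified bound on expected payoffs. Two points need care.

First, part 2 gives the open interval for every bound strictly larger than $\max|v|$. Strictness is necessary. In Example 1, delete the signal $0$, set $p(-a|a)=\gamma$, and take a state with $\omega(1,1)=5$ and $\omega(1,-1)=6$. By part 3, profits converge to $5(1-\gamma)+6\gamma$, which is the upper endpoint.

Second, the original statement presumes that the limit exists. Part 3 proves this in the absence of limiting ties. There are no such ties when $|\Phi|=|A|$, because $\mu^*(a)\ge\underline q$ and so inequality (6) below holds for $\mu^*$. For a general $\Phi$, a tie between $b\neq b'$ after $\phi$ requires
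$$\sum_a\mu^*(a)\,[w(a,b)-w(a,b')]\,p(\phi|a)=0.$$
This is a linear equation in $(p(\phi|a))_a$ with nonzero coefficients. Ties thus arise only for a Lebesgue-null set of structures $p$. On that set the limit can fail to exist, so the lower and upper limits in part 2 cannot be replaced by a limit.

**Proposition 1.** *In Example 1, let $Q_0=0$, $\gamma\le\bar\gamma$ and $\gamma<2/3$. There are an equilibrium and a state $s$ such that, with positive probability, $\Pi_T(s)$ does not converge.*

*Proof in Appendix A.2.*

# 4. Related literature

The closest work is Waizmann (2024). The model, the theorem and condition (2) are his. So is the chain of reasoning from the states $s_a$, through informative signals, to Stackelberg play. Our Lemma 1 plays the role of his Lemma 5, with a different proof and wider use. We compare with the version of October 2024. A revision dated September 2025 exists, but we have not seen its appendix. We know of no other proof of the theorem.

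Convergence of noisy running averages goes back to Robbins and Monro (1951). It underlies the analyses of $Q$-learning by Watkins and Dayan (1992) and Tsitsiklis (1994), and the exposition of Regehr and Ayoub (2021) takes it as its one external result. Delattre and Fournier (2025, Lemma 12) give a short proof of the mean-zero case. Belomestny et al. (2026) start, as we do, from convergence of the weighted noise series, and then sum by parts. Adding the tail of that series to the iterate is an instance of the perturbed-state method; see Kushner and Yin (2003). The use of Borel–Cantelli to ensure exploration is standard; see Singh et al. (2000).

On the game-theoretic side, Bagwell (1995) shows that slight noise in observation can destroy the value of commitment. Van Damme and Hurkens (1997) restore it through mixed strategies, and Maggi (1999) through private information. Inequality (6) expresses the idea they share: a precise signal is followed when the action it indicates is not too unlikely. Applying a learning criterion in successive rounds recalls Milgrom and Roberts (1991). Comparing one action's worst payoff with another's best is what Friedman and Shenker (1998) call overwhelming.

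# 5. Conclusion

The theorem on opaque algorithms needs one fact about learning: a running average respects the asymptotic bounds on the means of its inputs. It needs one fact about consumers: they follow a precise signal of an action that keeps being played. The first fact also governs frequencies and profits, and so these two facts suffice for the whole result.

# A. Proofs

## A.1. Proof of Theorem 1

*Proof.* Fix a $\gamma$-perfect structure with $\gamma$ satisfying (3), the algorithm's parameters, and an equilibrium. Define the deterministic numbers
$$m_t(s,a)=\sum_{\phi,b}p(\phi|a)\,\sigma_t(b|\phi)\,v(s,a,b).$$
Let $\mathcal G_t$ be generated by $s_t$ and everything that happened before period $t$. Let $\mathcal H_t$ be generated by $\mathcal G_t$ and $a_t$. Given $\mathcal H_t$, the shock $\omega_t$ has law $q(\cdot|s_t)$, and $b_t$ is drawn independently from $\sum_\phi p(\phi|a_t)\sigma_t(\cdot|\phi)$. Hence
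$$\mathbb E[u_t|\mathcal H_t]=m_t(s_t,a_t),\qquad\mathbb E[u_t^2|\mathcal H_t]\le\max_{s,a,b}\mathbb E[u(a,b,\omega)^2\mid\omega\in s]<\infty.\tag{4}$$

**Step 1: a criterion for learning.** Say that $a$ is *learned in $s$* if $\pi_t(a|s)\to1$ almost surely. We claim that this holds whenever
$$\liminf_tm_t(s,a)>\limsup_tm_t(s,a')\qquad\text{for all }a'\ne a.\tag{5}$$

Take any pair $(s,a)$. The events "$s_t=s$, and the algorithm experiments and draws $a$" are independent, with probabilities $q(s)\varepsilon_t/|A|$. By Borel–Cantelli, the pair is almost surely visited infinitely often. The step sizes of $Q_t(s,a)$ are therefore $\alpha_0,\alpha_1,\dots$ at the successive visits, and $0$ in other periods. They are $\mathcal H_t$-measurable. By (4), Lemma 1 of Appendix A.3 applies with filtration $(\mathcal H_t)$ and inputs $u_t$. It gives, almost surely,
$$\liminf_tm_t(s,a)\le\liminf_tQ_t(s,a)\le\limsup_tQ_t(s,a)\le\limsup_tm_t(s,a).$$
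Under (5), action $a$ is thus eventually the unique maximizer of $Q_t(s,\cdot)$. Since $\varepsilon_t\to0$, it is learned.

**Step 2: the Stackelberg action is learned.** Each $m_t(s,a)$ is a convex combination of the numbers $v(s,a,b)$, $b\in B$. So (2) implies (5) in state $s_a$, and $a$ is learned there. As $s_t$ is independent of $Q_t$, bounded convergence gives
$$\mu_t(a)\ge q(s_a)\,\mathbb E[\pi_t(a|s_a)]\longrightarrow q(s_a)\ge\underline q.$$
We have $p(\phi_a|a')\le\gamma$ for $a'\ne a$. By the first inequality in (3), it follows that for all large $t$, all $a$ and all $b\ne\mathrm{BR}(a)$,
$$\sum_{a'}\mu_t(a')\,p(\phi_a|a')\,[w(a',\mathrm{BR}(a))-w(a',b)]\ \ge\ \mu_t(a)(1-\gamma)d-2\gamma L\ >\ 0.\tag{6}$$
By (1), the consumer then answers $\phi_a$ with $\mathrm{BR}(a)$. Thus $m_t(s,a)$ puts weight at least $1-\gamma$ on $V(s,a)$, and
$$|m_t(s,a)-(1-\gamma)V(s,a)|\le\gamma M\qquad\text{for all }s,a\text{ and all large }t.\tag{7}$$
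By (7) and the second inequality in (3), $a^*(s)$ satisfies (5). It is therefore learned in every state $s$.

**Step 3: frequencies and profits.** Both $F_t(s)$ and $\Pi_t(s)$ are running averages. Their step sizes are $1,\frac12,\frac13,\dots$ at the successive visits to $s$ and $0$ in other periods, and these are $\mathcal G_t$-measurable. Their inputs are $\mathbf 1\{a_t=a^*(s)\}$ and $u_t$. On $\{s_t=s\}$, the means of these inputs given $\mathcal G_t$ are, respectively,
$$\pi_t(a^*(s)|s)\qquad\text{and}\qquad\sum_a\pi_t(a|s)\,m_t(s,a).$$
By Step 2, almost surely the first tends to $1$ and the second equals $m_t(s,a^*(s))+o(1)$. Lemma 1 with filtration $(\mathcal G_t)$ now gives part 1 and, by (7), part 2.

For part 3, note that $\mu_t(a)=\sum_sq(s)\mathbb E[\pi_t(a|s)]\to\mu^*(a)$. Without limiting ties, $b_\phi$ is therefore the unique maximizer of (1) for every $\phi$ and all large $t$. So $m_t(s,a^*(s))$ eventually equals the stated limit, and the two bounds from Lemma 1 coincide. □

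## A.2. Proof of Proposition 1

*Proof.* Let every consumer play $b=\phi$ after $\phi=\pm1$. After $\phi=0$, let her randomize evenly between $\pm1$ if $k!\le t<(k+1)!$ for some odd $k$, and abstain otherwise.

Reverse the signs of all actions and signals, and replace each shock $\omega$ by $(a,b)\mapsto\omega(-a,-b)$. This preserves $q$, $p$, the payoffs, the consumers' strategies and, since $Q_0=0$, the algorithm's rule. It therefore preserves the law of play, so $\mu_t(\pm1)=1/2$ for all $t$. The objective (1) then equals $\frac12(1-\frac32\gamma)\phi b$. Hence the strategies form an equilibrium.

Take a state $s=\{\omega\}$ with $\omega(1,0)=6$, $\omega(1,1)=5$ and $\omega(1,-1)=1$. Then $a^*(s)=1$. Moreover, $m_t(s,1)$ equals $5-3\gamma$ on odd blocks and $5-\frac32\gamma$ on even blocks. Block $k$ fills a fraction $k/(k+1)$ of the first $(k+1)!$ periods, so the Cesàro means of $m_t(s,1)$ do not converge. By Step 2 above,
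$$\mathbb E[u_t\mathbf 1\{s_t=s\}]=q(s)\,m_t(s,1)+o(1).$$
Consequently, $\mathbb E[\Pi_T(s)N_T(s)/T]$ does not converge. But $0\le\Pi_T(s)\le6$, and $N_T(s)/T\to q(s)$ almost surely. Almost sure convergence of $\Pi_T(s)$ would therefore contradict bounded convergence. □

## A.3. Auxiliary lemma

**Lemma 1** (Running averages)**.** *Let $(\mathcal F_t)$ be a filtration. Let $\beta_t\ge0$ and $\bar r_t$ be $\mathcal F_t$-measurable, and let $r_t$ be $\mathcal F_{t+1}$-measurable. Suppose that for some constant $C$, almost surely,*
$$\sum_t\beta_t=\infty,\qquad\sum_t\beta_t^2\le C,\qquad\mathbb E[r_t^2|\mathcal F_t]\le C,\qquad\mathbb E[r_t|\mathcal F_t]=\bar r_t\ \text{ on }\{\beta_t>0\}.$$
*If $X_0\in\mathbb R$ and $X_{t+1}=(1-\beta_t)X_t+\beta_tr_t$, then almost surely*
$$\liminf_t\bar r_t\le\liminf_tX_t\le\limsup_tX_t\le\limsup_t\bar r_t.$$

*Proof.* The terms $\beta_t(r_t-\bar r_t)$ are martingale differences whose second moments sum to at most $C^2$. Their series converges almost surely, so its tail $R_t=\sum_{k\ge t}\beta_k(r_k-\bar r_k)$ tends to $0$. The rest of the argument is pathwise.

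Put $Y_t=X_t+R_t$. Since $R_{t+1}=R_t-\beta_t(r_t-\bar r_t)$,
$$Y_{t+1}=(1-\beta_t)Y_t+\beta_t(\bar r_t+R_t).\tag{8}$$
Take any real $c>\limsup_t\bar r_t$. From some period $t_0$ on, $\beta_t\le1$ and $\bar r_t+R_t\le c$. Hence
$$Y_T-c\le(Y_{t_0}-c)\prod_{t=t_0}^{T-1}(1-\beta_t)\longrightarrow0,$$
because $\sum_t\beta_t=\infty$. Thus $\limsup_tX_t=\limsup_tY_t\le c$, which proves the upper bound. Changing signs gives the lower bound. □

# References

Bagwell, Kyle (1995). "Commitment and Observability in Games". In: *Games and Economic Behavior* 8.2, pp. 271–280.

Belomestny, Denis et al. (2026). "Mathematical Methods of Reinforcement Learning". arXiv:2607.06935.

Delattre, Sylvain and Nicolas Fournier (2025). "Markov Decision Processes: On the Convergence of the Monte-Carlo First Visit Algorithm". arXiv:2501.08800.

Friedman, Eric and Scott Shenker (1998). "Learning and Implementation on the Internet". Working paper, Rutgers University.

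Kushner, Harold and G. George Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. 2nd ed. Springer.

Maggi, Giovanni (1999). "The Value of Commitment with Imperfect Observability and Private Information". In: *The RAND Journal of Economics* 30.4, pp. 555–574.

Milgrom, Paul and John Roberts (1991). "Adaptive and Sophisticated Learning in Normal Form Games". In: *Games and Economic Behavior* 3.1, pp. 82–100.

Regehr, Matthew and Alex Ayoub (2021). "An Elementary Proof that Q-learning Converges Almost Surely". arXiv:2108.02827.

Robbins, Herbert and Sutton Monro (1951). "A Stochastic Approximation Method". In: *The Annals of Mathematical Statistics* 22.3, pp. 400–407.

Singh, Satinder, Tommi Jaakkola, Michael Littman, and Csaba Szepesvári (2000). "Convergence Results for Single-Step On-Policy Reinforcement-Learning Algorithms". In: *Machine Learning* 38, pp. 287–308.

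Tsitsiklis, John (1994). "Asynchronous Stochastic Approximation and Q-learning". In: *Machine Learning* 16, pp. 185–202.

Van Damme, Eric and Sjaak Hurkens (1997). "Games with Imperfectly Observable Commitment". In: *Games and Economic Behavior* 21.1–2, pp. 282–308.

Waizmann, Stephan (2024). "AI in Action: Algorithmic Learning with Strategic Consumers". Job market paper, Yale University, October 26, 2024. Revised September 4, 2025.

Watkins, Christopher and Peter Dayan (1992). "Q-learning". In: *Machine Learning* 8, pp. 279–292.

Williams, David (1991). *Probability with Martingales*. Cambridge University Press.

[^1]: Consumers facing an opaque algorithm have the trivial information partition. Waizmann's known-own-payoffs assumption then says exactly that their payoff does not depend on $\omega$.

[^2]: Distinctness is implicit in Waizmann's Definition 7. His footnote 27 and the proof of his Lemma 3 both use its consequence that $p(\phi_a|a')\le\gamma$ for $a'\ne a$.
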